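# Robust linear control for constant-spacing platoons: the optimal stability margin and the persistence of the accordion effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robust a long constant-spacing platoon can be under linear time-invariant feedback of its inter-vehicle gaps, when communication is instantaneous and unlimited. The vehicles are double integrators with heterogeneous, uniformly bounded, stable actuator dynamics. With constant weights, the best normalized coprime factor margin of look-ahead controllers tends to $(\sqrt2-1)/\sqrt6$ as the platoon grows. This is exactly the margin of a single triple integrator, and for ideal actuators a closed-form fractional-order controller attains it. We then show that robustness prevents the elimination of the accordion effect. Suppose that a controller, possibly centralized, keeps the $\mathcal H_\infty$ norm of the sensitivity matrix below a fixed level when the gain of each vehicle is uncertain by a fraction $\varepsilon$. Then the product of settling time and bandwidth grows at least as a power of the number of vehicles. The optimal exponent is $(2+o(1))\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$ as $\varepsilon\to0$.

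## I. Introduction

A string of vehicles that must hold constant gaps, and that measures only those gaps, becomes harder to control as it grows. Most known obstructions trace the difficulty to missing or late information. They concern predecessor following [2], communication of bounded range [3], [4], messages that travel at finite speed [5], and delayed broadcasts from the leader [6].

With perfect communication the difficulty appears to vanish. The *leader information controllers* of Sabău, Oară, Warnick and Jadbabaie [1] are a particularly complete expression of this idea. Each vehicle passes its control signal to its follower, and the sensitivity matrix of the platoon becomes diagonal. A disturbance then affects two gaps only. There is no *accordion effect*, meaning that the settling time does not grow with the number of vehicles.

These properties rest on exact cancellations, whereas vehicles carry unknown loads and sensors have calibration errors. Two questions follow. How much uncertainty can an arbitrarily long platoon tolerate? Can it tolerate a fixed amount and remain free of the accordion effect? Bounds derived from restrictions on communication answer neither.

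### A. Contributions of This Paper

We answer both questions for linear time-invariant (LTI) controllers that measure the gaps, with constant spacing and the vehicles of Assumption III.1. The lower bounds allow every vehicle its own controller, of any order and depending on the length $n$ of the platoon.

- **The optimal margin.** With constant weights, the best coprime factor margin of controllers that use only information from ahead converges to that of one *triple* integrator, about $0.169$. Without this restriction it converges to that of one *double* integrator, about $0.383$ (Theorem IV.1).
- **The price of robustness.** Suppose that the sensitivity matrix stays uniformly bounded under constant errors of size $\varepsilon$ in the vehicle gains. Then, at bounded bandwidth, the settling time is at least of order $n^\alpha$ with $\alpha>0$, whatever the communication pattern. We find the optimal exponent to leading order as $\varepsilon\to0$ (Theorem V.5).
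- **Algebraic tails.** Take ideal double integrators with identical look-ahead sub-controllers. If they remain string stable under all small dynamic errors in individual sensors and actuators, then disturbance transients cannot decay exponentially, uniformly in $n$ (Corollary V.6 and Proposition V.7).

### B. Paper Organization

Section II fixes the notation and recalls the optimal margins of integrator chains. Section III formulates the problem and shows that leader information controllers are fragile. Section IV computes the optimal margin, and Section V treats the accordion effect. Section VI discusses related work, Section VII examines the optimal controller, and Section VIII concludes.

## II. Preliminaries and General Framework

### A. Basic Notation

A transfer function matrix (TFM) is *stable* if it is real-rational, proper and has no poles in $\operatorname{Re}s\ge0$. Controllers are real-rational and proper unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm, and $|v|_\infty$ for the largest modulus of an entry of $v$.

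Let $Z$ be the $n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere, and let $D=I-Z$. Thus $D^{-1}$ forms partial sums. If a scalar or matrix function $F(\zeta)$ is analytic in the unit disc, $F(Z)$ is defined entry by entry through its Taylor series. This substitution respects products. Since $F(Z)$ is a finite section of an analytic Toeplitz operator, von Neumann's inequality holds:

$$\|F(Z)\|\le\sup_{|\zeta|<1}\|F(\zeta)\|.\tag{1}$$

The powers $D^a$ are obtained in this way from the principal branch of $(1-\zeta)^a$.

### B. The Standard Unity Feedback Loop

Consider the loop $z=\nu-G(u+w)$, $u=Kz$. Put $S=(I+GK)^{-1}$ and $T=I-S$. The TFM from $(w,\nu)$ to $(z,u)$ is

$$H(G,K)=\begin{bmatrix}-SG&S\\-KSG&KS\end{bmatrix},$$

and $K$ *stabilizes* $G$ if $H(G,K)$ is stable. In that case $1/\|H(G,K)\|_\infty$ is the *normalized coprime factor margin*. It is the radius of the largest ball of coprime factor perturbations that the loop tolerates [7], [8].

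If $G$ is replaced by $G(I+E)$, solving the loop equations gives

$$H(G(I+E),K)=H(G,K)-\begin{bmatrix}SG\\KSG\end{bmatrix}(I+EKSG)^{-1}E\begin{bmatrix}I-KSG&KS\end{bmatrix}.\tag{2}$$

### C. Optimal Margins of Integrator Chains

Set $\mu=3+2\sqrt2$ and

$$\gamma_2=\sqrt{4+2\sqrt2},\qquad k_2(\lambda)=\frac{(1+\sqrt2)\lambda+1}{\lambda+1+\sqrt2},$$

$$\gamma_3=\sqrt6\,(1+\sqrt2),\qquad k_3(\lambda)=\frac{\mu\lambda^2+(2+\sqrt2)\lambda+1}{\lambda^2+(2+\sqrt2)\lambda+\mu}.$$

**Lemma II.1.** *Let $q\in\{2,3\}$. The controller $k_q$ stabilizes $\lambda^{-q}$, and $\|H(\lambda^{-q},k_q)\|_\infty=\gamma_q$. Every function $\sigma$ analytic in $\operatorname{Re}\lambda>0$ satisfies*

$$\sup_{\operatorname{Re}\lambda>0}\left\|\begin{bmatrix}-\sigma/\lambda^q&\sigma\\\sigma-1&\lambda^q(1-\sigma)\end{bmatrix}\right\|\ge\gamma_q.\tag{3}$$

*Proof.* The closed-loop polynomial of $k_q$ is the product of the Butterworth polynomials of orders $q$ and $q-1$. Substitution shows that the closed-loop norm equals $\gamma_q$ at every frequency.

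Let $\sigma_q$ be the corresponding sensitivity. If the matrix in (3) is bounded, so is $(\sigma-\sigma_q)(1+\lambda)^{2q}/\lambda^q$. Hence $\sigma$ arises from a Youla parameter in $\mathcal H_\infty$. By the theorem of Glover and McFarlane [7], the optimum over such parameters is $\sqrt{1+\lambda_{\max}(XY)}$. Here $X$ and $Y$ are the stabilizing solutions of $A^TX+XA-XBB^TX+C^TC=0$ and of its dual, for a minimal realization $(A,B,C)$ of the plant. For the two integrator chains,

$$X=Y=\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix},\qquad X=Y=\begin{bmatrix}2&2&1\\2&3&2\\1&2&2\end{bmatrix}.$$

The largest eigenvalues are $1+\sqrt2$ and $\mu$, which give $\gamma_2$ and $\gamma_3$. ∎

## III. The Platoon Control Problem

### A. The Platoon's Plant

The position of follower $k$, relative to its place in a formation moving at constant speed, is $y_k=G_k(u_k+w_k)$ for $1\le k\le n$. The gap errors caused by these motions are $e=-Dy$, and the controller receives $z=\nu+e$. The signal $\nu$ collects sensor noise and changes in the desired gaps. Its first entry also carries any displacement of the leader. This is the loop of Section II-B with $G=D\operatorname{diag}(G_k)$, which is the constant-spacing plant of [1].

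**Assumption III.1.** Each vehicle has the model $G_k=\phi_k/s^2$, where $\phi_k$ is stable. There is a constant $M$, independent of $k$ and $n$, such that

$$|\phi_k(s)|\le M,\qquad|\phi_k(s)-1|\le M|s|\qquad(\operatorname{Re}s\ge0).$$

We write $\Phi=\operatorname{diag}(\phi_k)$ and $G_0=D/s^2$, so that $G=G_0\Phi$. The vehicles are *ideal* if $\Phi=I$. After each input is scaled by a constant, the assumption covers the point-mass models of [1], with their lags and Padé approximations of delays, for parameters in a compact set.

A controller is *look-ahead* if its TFM is lower triangular. A look-ahead family $K_n$ has *identical sub-controllers* if its members are the leading sections of one infinite Toeplitz matrix.

*Actuator errors* replace $G$ by $G(I+\Delta)$, and *sensor errors* replace the measured $e$ by $(I+\Delta')e$. The matrices $\Delta$ and $\Delta'$ are diagonal and stable. A constant $\Delta$ represents unknown vehicle masses.

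### B. The Leader Information Control Scheme

A stabilizing controller is a leader information controller if $S$ is diagonal [1]. For ideal vehicles with identical sub-controllers it takes the form

$$u_1=K_\wp z_1,\qquad u_k=u_{k-1}+K_\wp z_k\quad(k\ge2),\tag{4}$$

where $K_\wp$ stabilizes $1/s^2$.

**Proposition III.2.** *Let the vehicles be ideal.*

**(A)** *Every leader information controller satisfies $\|H(G,K)\|_\infty\ge\sqrt{n/7}$.*

**(B)** *Under (4), for every small $\varepsilon>0$ there are constant sensor and actuator errors of size $\varepsilon$ for which the gain from $\nu_1$ to $u_n$ grows exponentially in $n$.*

*Proof.* **(A)** Let $\gamma=\|H(G,K)\|_\infty$ and $x=(2\gamma)^{-1/2}$. The diagonal of $SG$ gives $|S_{kk}(x)|\le\gamma x^2=1/2$. Since $KS=s^2D^{-1}T$ and $\|D^{-1}\|\ge n/\sqrt3$, we obtain $\gamma\ge n/(4\sqrt3\gamma)$.

**(B)** Let $a_k$ and $b_k$ be the actuator and sensor gains, and let $L=K_\wp/s^2$. For $k\ge2$,

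$$(1+La_kb_k)u_k=(1+La_{k-1}b_k)u_{k-1}.$$

Take $a_k=1+(-1)^k\varepsilon$ and $b_k=1\mp(-1)^k\varepsilon$. Then $u_{k+2}=\Pi^{\pm1}u_k$, where

$$\Pi=1+\frac{4\varepsilon^2L}{(1+(1-\varepsilon^2)L)^2}.$$

For small $\varepsilon$, both $\Pi$ and $\Pi^{-1}$ are stable and nonconstant. By the maximum principle, one of them has modulus greater than one on an interval of frequencies. ∎

## IV. The Optimal Stability Margin

We weight the plant by a constant $c^2$, where $0<c\le1$ sets the time scale of the design. Define

$$\gamma_n^{\rm cen}=\inf_{c,K}\|H(c^2G,K)\|_\infty,$$

where $K$ ranges over all stabilizing controllers. Define $\gamma_n^{\rm la}$ in the same way over look-ahead controllers.

**Theorem IV.1.** *Let Assumption III.1 hold.*

**(A)** *For every $n$, $\gamma_n^{\rm la}\le\gamma_3$ and $\gamma_n^{\rm cen}\le\gamma_2$. For ideal vehicles, the fractional-order look-ahead controller*

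$$K^\star(s)=k_3\big(s^{2/3}D^{-1/3}\big)\tag{5}$$

*satisfies $\|H(G_0,K^\star)\|_\infty\le\gamma_3$. It is a uniform limit of stable rational look-ahead controllers.*

**(B)** *These bounds are exact for long platoons:*

$$\lim_{n\to\infty}\gamma_n^{\rm la}=\sqrt6\,(1+\sqrt2),\qquad\lim_{n\to\infty}\gamma_n^{\rm cen}=\sqrt{4+2\sqrt2}.$$

*Proof.* Rescaling time turns $c^2G$ into $G_0(s)\Phi(cs)$.

**(A)** First let $\Phi=I$. For $\operatorname{Re}s>0$ and $|\zeta|<1$, put $\lambda=s^{2/3}(1-\zeta)^{-1/3}$. Then

$$|\arg\lambda|<\frac23\cdot\frac\pi2+\frac13\cdot\frac\pi2=\frac\pi2,\qquad\lambda^{-3}=\frac{1-\zeta}{s^2}.$$

The matrix $H(\lambda^{-3},k_3(\lambda))$ is therefore analytic in $(s,\zeta)$ and bounded by $\gamma_3$. Substituting $Z$ for $\zeta$ gives $H(G_0,K^\star)$, and (1) gives the bound.

The only eigenvalue of $D^{-1/3}$ is $1$, and $k_3$ is stable. Hence $K^\star$ is analytic in the open right half-plane and continuous on its closure, including infinity. Its entries can thus be approximated uniformly by stable rational functions. The approximation error closes a loop around the bounded TFM $SG_0$, so the closed loops converge by the small gain theorem.

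For the centralized problem, take a singular value decomposition $D=U\Sigma V^T$ and $K=Vk_2(s\Sigma^{-1/2})U^T$. The loop splits into time-scaled copies of the double integrator loop of Lemma II.1, and its norm is $\gamma_2$.

For general $\Phi$, apply (2) to $G_0$ with $E=\Phi(cs)-I$, so that $\|E\|\le Mc|s|$. Let $\gamma$ be the norm of the unperturbed loop. Its first block column is its second multiplied by $-G_0$, and so has norm at most $\gamma\min(1,2/|s|^2)$. The product of this bound with $\|E\|$ is at most $\sqrt2\gamma Mc$. For small $c$ the loop therefore stays stable, and its norm changes by $O(c)$, uniformly in $n$. Let $c\to0$.

**(B)** Suppose that, along a sequence $n\to\infty$, look-ahead controllers achieve norm at most $\gamma$. Since $\Phi(cs)$ satisfies Assumption III.1 with the same $M$, we may take $c=1$. We must show that $\gamma\ge\gamma_3$.

For $|\zeta|=1$ let $v=n^{-1/2}(\zeta^{-k})_{k=1}^n$, and define

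$$\langle F\rangle=v^*Fv=\frac1n\sum_{k,j}F_{kj}\zeta^{k-j}.$$

The vectors $Dv-(1-\zeta)v$ and $v^*D-(1-\zeta)v^*$ have norm $n^{-1/2}$. For $|s|\le1/(2M)$ in the right half-plane, $\Phi^{\pm1}=I+O(|s|)$. The identities

$$s^2SG\Phi^{-1}=SD,\qquad D\Phi KS=s^2(I-S),\qquad D\Phi KSG=D\Phi-s^2SG$$

therefore give

$$\begin{aligned}s^2\langle SG\Phi^{-1}\rangle&=(1-\zeta)\langle S\rangle+O(n^{-1/2}),\\(1-\zeta)\langle\Phi KS\rangle&=s^2(1-\langle S\rangle)+O(n^{-1/2}),\\(1-\zeta)\langle\Phi KSG\rangle&=(1-\zeta)\langle\Phi\rangle-s^2\langle SG\rangle+O(n^{-1/2}).\end{aligned}\tag{6}$$

Deleting $\Phi^{\pm1}$ from a bracket changes that bracket by $O(|s|)$. Moreover, for all $\operatorname{Re}s>0$,

$$\left\|\begin{bmatrix}-\langle SG\rangle&\langle S\rangle\\-\langle KSG\rangle&\langle KS\rangle\end{bmatrix}\right\|\le\gamma.\tag{7}$$

All the matrices involved are lower triangular, so every bracket is a polynomial in $\zeta$. By the maximum principle, all these estimates extend to $|\zeta|\le1$. We may then tie $\zeta$ to the frequency. With $\kappa=n^{-1/8}$ and $\operatorname{Re}\lambda>0$, set

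$$s=\kappa\lambda,\qquad\zeta=\frac{\lambda}{\lambda+\kappa^2}.$$

Then $|\zeta|<1$ and $(1-\zeta)/\kappa^2\to1/\lambda$.

By (7) and Montel's theorem, along a subsequence $\langle S\rangle,\langle SG\rangle,\langle KS\rangle,\langle KSG\rangle$ converge locally uniformly to analytic functions $\sigma,a,b,d$ of $\lambda$. Divide (6) by $\kappa^2$ and use $n^{-1/2}=\kappa^4$. In the limit,

$$a=\sigma/\lambda^3,\qquad b=\lambda^3(1-\sigma),\qquad d=1-\sigma.$$

Now (7) and Lemma II.1 give $\gamma\ge\gamma_3$.

For unrestricted controllers, (6) and (7) still hold on $|\zeta|=1$. Take $s=\kappa\lambda$ and $\zeta=e^{i\kappa^2}$. The limits satisfy $a=-i\sigma/\lambda^2$, $b=i\lambda^2(1-\sigma)$ and $d=1-\sigma$. Multiplying the first column of the limiting matrix by $i$ and its second row by $-i$ produces (3) with $q=2$. Hence $\gamma\ge\gamma_2$. ∎

**Remark IV.2.** The extra integrator comes from causality along the string. A look-ahead loop must remain bounded for spatial variables inside the unit disc. There, the difference operator $1-\zeta$ can be made to act as a multiple of $1/s$. The controller (5) shows that this is the only additional obstruction.

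## V. Settling Time of Robust Controllers

The norm in Section IV includes the control effort caused by $\nu$. We now drop that term and require robustness of the sensitivity alone.

**Definition V.1.** Let $0<\varepsilon<1$ and $\Gamma\ge1$. A controller $K$ is *$(\varepsilon,\Gamma)$-robust* if, for every constant real diagonal $\Delta$ with $\|\Delta\|\le\varepsilon$, it stabilizes $G(I+\Delta)$ and

$$S_\Delta=(I+G(I+\Delta)K)^{-1}\quad\text{satisfies}\quad\|S_\Delta\|_\infty\le\Gamma.$$

The *settling time* and the *bandwidth* of the nominal loop are

$$\tau=\|S/s\|_\infty,\qquad\Omega=\max_{|k-j|\le1}\|sT_{kj}\|_\infty.$$

The number $\tau$ is at most the time integral of the norm of the step response of $S$. Lower bounds on $\tau$ thus apply to that integral too. The product $\tau\Omega$ does not depend on the unit of time. For the nominal loop (4), the quantities $\|S\|_\infty$, $\tau$ and $\Omega$ are all independent of $n$.

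### A. Preparatory Results

We work on the positive real $s$-axis, where all the TFMs are real matrices. The first lemma is a version of the classical two-constants theorem [9].

**Lemma V.2.** *Let $F$ be a stable TFM with $\|F\|_\infty\le1$. Suppose that $\|F\|\le\theta$, where $0<\theta<1$, on a closed set $\mathcal E\subset[x,2x]$ of measure at least $x/8$. Then, for every $\rho\ge2$, both $\|F(\rho x)\|$ and $\|F(x/\rho)\|$ are at most $\theta^{1/(32\rho)}$.*

*Proof.* The potential

$$U(s)=\int_{\mathcal E}\ln\left|\frac{s+\xi}{s-\xi}\right|d\xi$$

is continuous in the closed right half-plane and harmonic off $\mathcal E$. It vanishes on the imaginary axis and at infinity, and

$$0\le U\le2\int_0^{x/2}\ln(1+4x/r)\,dr\le4x.$$

The function $\ln\|F\|+U\ln(1/\theta)/(4x)$ is subharmonic off $\mathcal E$. It is nonpositive on $\mathcal E$ and on the boundary, hence everywhere. At $s=\rho x$ and at $s=x/\rho$ the integrand is at least $1/\rho$, so $U\ge x/(8\rho)$. ∎

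The next lemma is the only place where the uncertainty enters. If a unit input moves a group of vehicles a long way, mass errors can turn that motion into an arbitrary displacement pattern within the group. The loop must then reject every such pattern.

**Lemma V.3.** *Let $K$ be $(\varepsilon,\Gamma)$-robust, and let $x>0$ not be a pole of $K$. Suppose that row $k$ of $D^{-1}T(x)$ has norm at least $r>0$. Let $B=\{k+1,\dots,k+b\}\subset\{1,\dots,n\}$, where $b\le r^2/(100\Gamma^2)$. Then every real vector $v$ supported in $B$ satisfies*

$$\|S(x)Dv\|\le\frac{12\Gamma}{\varepsilon r}|v|_\infty.\tag{8}$$

*Proof.* Evaluate all TFMs at $x$. Choose a real unit vector $\psi$ with $(D^{-1}T\psi)_k\ge r$. If (8) fails, we can scale $v$ and choose its sign so that

$$\|SDv\|=3\Gamma,\qquad|v|_\infty\le\varepsilon r/4,\qquad(D^{-1}SDv)_k\ge0.$$

Put $z=S(\psi-Dv)$ and $y=D^{-1}GKz$. Then $2\Gamma\le\|z\|\le4\Gamma$ and

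$$y+v=D^{-1}(\psi-z)=D^{-1}T\psi+D^{-1}SDv.\tag{9}$$

Entry $k$ of this vector is at least $r$. Its entries are partial sums of $\psi-z$, so those in $B$ differ from entry $k$ by at most $5\Gamma\sqrt b\le r/2$. Thus $y_j\ge r/4$ for $j\in B$.

Let $\Delta_{jj}=v_j/y_j$ on $B$ and $\Delta_{jj}=0$ elsewhere. Then $\|\Delta\|\le\varepsilon$ and $v=\Delta y$. The matrices $\Delta$ and $D^{-1}G$ are diagonal and commute, so (9) reads $z+G(I+\Delta)Kz=\psi$. Hence $\|z\|=\|S_\Delta\psi\|\le\Gamma$, a contradiction. ∎

For an interval $J$ of at least two indices, let $V_J$ be the space of vectors supported in $J$ whose entries sum to zero. Let $a_J(s)$ be the norm of the restriction of $S(s)$ to $V_J$. We now show that a stretch of the platoon regulated at one rate contains a shorter stretch regulated at a higher rate.

**Lemma V.4.** *For every $\rho\ge2$ there is an even integer $Q$, depending only on $\varepsilon,\Gamma,\rho$ and satisfying $2\le Q\le(8\Gamma)^{100\rho}/\varepsilon$, with the following property. Let $K$ be $(\varepsilon,\Gamma)$-robust, let $J$ have length $Q\ell$ with $\ell\ge2$, and suppose that $a_J(x)\le1/4$ at some $x>0$. Then some interval $J'\subset J$ of length $\ell$ satisfies $a_{J'}(\rho^2x)\le1/4$.*

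*Proof.* Put $\theta=(8\Gamma)^{-32\rho}$ and $m=\lceil1/(\varepsilon\theta)\rceil$. Let $Q$ be the least even integer with $Q\ge100m/\theta^2$. Then $Q\le202/(\varepsilon\theta^3)\le(8\Gamma)^{100\rho}/\varepsilon$.

Write $N=Q\ell$, $J=\{k_1+1,\dots,k_1+N\}$ and $k_2=k_1+N/2$. Let $\psi\in V_J$ equal $N^{-1/2}$ on the first half of $J$ and $-N^{-1/2}$ on the second. The stable scalar function

$$F=\frac{(D^{-1}T\psi)_{k_2}-(D^{-1}T\psi)_{k_1}}{2\Gamma\sqrt N}$$

has norm at most one. (An entry with index zero is read as zero.) Since $\|S(x)\psi\|\le1/4$,

$$F(x)\ge\frac1{2\Gamma}\Big(\frac12-\frac1{4\sqrt2}\Big)>\frac1{8\Gamma}=\theta^{1/(32\rho)}.$$

By Lemma V.2, $|F(\xi)|>\theta$ on more than seven eighths of $[\rho x,2\rho x]$. At each such $\xi$, row $k_1$ or row $k_2$ of $D^{-1}T(\xi)$ has norm at least $r=\Gamma\theta\sqrt N$.

For $i=1,2$, divide $\{k_i+1,\dots,k_i+m\ell\}\subset J$ into $m$ intervals of length $\ell$. We have $m\ell\le r^2/(100\Gamma^2)$. So at each such $\xi$, apart from the finitely many poles of $K$, Lemma V.3 applies to one of these two blocks.

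In each interval $J'$ of that block, choose a real unit vector $\psi_{J'}\in V_{J'}$ that attains $a_{J'}(\xi)$. The vector $D^{-1}\psi_{J'}$ is supported in $J'$, and its entries are at most $\sqrt\ell/2$ in modulus. Apply (8) to $v=\sum\pm D^{-1}\psi_{J'}$, square, and average over the signs. This gives

$$\sum_{J'}a_{J'}(\xi)^2\le\frac{36}{\varepsilon^2\theta^2Q}\le\frac{m\theta^2}2.$$

Hence at least $m/2$ of the $2m$ intervals satisfy $a_{J'}(\xi)\le\theta$.

Integrating over $\xi$, we find one interval $J'$ for which $a_{J'}\le\theta$ on a closed subset of $[\rho x,2\rho x]$ of measure at least $7\rho x/32$. Apply Lemma V.2 to the restriction of $S/\Gamma$ to $V_{J'}$. It yields $a_{J'}(\rho^2x)\le\Gamma\theta^{1/(32\rho)}=1/8$. ∎

### B. The Optimal Growth Exponent

**Theorem V.5.** *Let Assumption III.1 hold.*

**(A)** *For $n\ge2$ and $\rho\ge2$, every $(\varepsilon,\Gamma)$-robust controller, centralized or not, satisfies*

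$$\tau\Omega\ge\frac3{32\rho^2}\Big(\frac n2\Big)^\alpha,\qquad\alpha=\frac{2\ln\rho}{\ln(1/\varepsilon)+100\rho\ln(8\Gamma)}.\tag{10}$$

**(B)** *Fix $\Gamma>1$. For every sufficiently small $\varepsilon$ there are $(\varepsilon,\Gamma)$-robust look-ahead controllers, with identical sub-controllers, such that*

$$\Omega\le C,\qquad\tau\le Cn^{1/p},\qquad p=\Big(\frac12+o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*Under all dynamic sensor and actuator errors of norm at most $\varepsilon$, they keep the loop stable and the gain from $w$ to $e$ below $C$. The constant $C$ does not depend on $n$.*

**(C)** *Fix $\Gamma>1$, and let $\Theta_n$ be the infimum of $\tau\Omega$ over all $(\varepsilon,\Gamma)$-robust controllers. The lower and upper limits of $\ln\Theta_n/\ln n$, as $n\to\infty$, are both*

$$(2+o(1))\,\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

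*Proof.* **(A)** At $x_0=1/(4\tau)$ we have $\|S(x_0)\|\le1/4$. Let $j$ be the largest integer with $2Q^j\le n$. Apply Lemma V.4 $j$ times, starting from $\{1,\dots,2Q^j\}$. This gives an interval $J$ of length two with $a_J(x)\le1/4$ at $x=\rho^{2j}x_0$.

A real unit vector $\psi\in V_J$ then satisfies $\psi^TT(x)\psi\ge3/4$. One of the four entries of $T(x)$ indexed by $J$ must have modulus at least $3/8$. Therefore

$$\Omega\ge\tfrac38\rho^{2j}x_0\ge\frac3{8\rho^2}(n/2)^\alpha x_0,\tag{11}$$

which proves (10).

**(B)** *Step 1: a scalar prototype.* Fix $0<\beta<1$ and an angle $\vartheta$ with $\pi/2<\vartheta<\min(\pi,\pi/(2\beta))$. On the sector $\mathcal C=\{|\arg\lambda|\le\vartheta\}$ define

$$f(\lambda)=\frac1{N_\Lambda}\int_\lambda^\infty e^{-\Lambda(\xi^\beta+\xi^{-\beta})}\frac{d\xi}\xi.$$

The integral runs along a ray, and $N_\Lambda$ is chosen so that $f(0)=1$. By Cauchy's theorem, $1-f(\lambda)=f(1/\lambda)$.

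On the positive axis $0\le f\le1$. Moving from that axis along a circular arc in $\mathcal C$ changes $f$ by at most $\pi/N_\Lambda$. Since $N_\Lambda\to\infty$ as $\Lambda\to0$, we can fix $\Lambda>0$ with $1+\pi/N_\Lambda<(1+\Gamma)/2$. For every integer $p\ge2$,

$$|\lambda|^p|f(\lambda)|\le N_\Lambda^{-1}\int_0^\infty r^{p-1}e^{-\Lambda\cos(\beta\vartheta)r^\beta}dr.$$

Let $A$ be twice the right-hand side. By Stirling's formula, $\ln A=(p/\beta)\ln p+O(p)$. Choose the largest $p$ with $\varepsilon A^2\le(\Gamma-1)/8$. Then

$$p=\Big(\frac\beta2+o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},$$

and $(1+1/p)\pi/2\le\vartheta$ for small $\varepsilon$. On $\mathcal C$ we have, with room to spare,

$$|f|,\ |1-f|\le\frac{1+\Gamma}2,\qquad|f|\le A|\lambda|^{-p},\qquad|1-f|\le A|\lambda|^p.\tag{12}$$

We may take $f$ to be rational. To see this, let $f_0=(1+\lambda)^{1-2p}\sum_{j<p}\binom{2p-1}j\lambda^j$. The function $(f-f_0)(1+\lambda)^{2p}/\lambda^p$ is continuous on $\mathcal C\cup\{\infty\}$ and analytic inside. By Mergelyan's theorem [10], it is a uniform limit of real polynomials in $1/(1+\lambda)$. A close enough approximation gives a rational $f$ that satisfies (12) and has its only pole at $-1$.

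*Step 2: ideal vehicles.* Put

$$T_0=f(sD^{-1/p}),\qquad S_0=I-T_0,\qquad K=s^2D^{-1}T_0S_0^{-1}.$$

This controller is proper and stabilizes $G_0$, with sensitivity $S_0$ and $KS_0G_0=T_0$. For $\operatorname{Re}s\ge0$ and $|\zeta|<1$, the number $\lambda=s(1-\zeta)^{-1/p}$ lies in $\mathcal C$, and $|s/\lambda|^p=|1-\zeta|\le2$. Thus (1) and (12) give $\|S_0\|\le(1+\Gamma)/2$ and

$$\begin{gathered}\|S_0G_0\|\le\min(A|s|^{p-2},2\Gamma|s|^{-2}),\qquad\|KS_0\|\le A|s|^{2-p},\\\|T_0\|\le\min(\Gamma,2A|s|^{-p}).\end{gathered}\tag{13}$$

In particular $\|sT_0\|_\infty$ is bounded independently of $n$. Since $(1-f)/\lambda$ is bounded on $\mathcal C$, summing the positive Taylor coefficients of $(1-\zeta)^{-1/p}$ gives

$$\|S_0/s\|_\infty\le C\|D^{-1/p}\|\le C\prod_{j=1}^{n-1}\Big(1+\frac1{pj}\Big)\le3Cn^{1/p}.$$

*Step 3: heterogeneity and errors.* Use the controller $c^2K(s/c)$, with a small $c>0$ independent of $n$. After time is rescaled, the plant is $G_0(I+E)$, where $E=\Phi(cs)(I+\Delta)-I$ and

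$$\|E\|\le\min(\varepsilon+2Mc|s|,\,2M+1).$$

By (13), uniformly in $s$ and $n$,

$$\|E\|\|T_0\|\le\varepsilon\Gamma+O(c),\qquad\|E\|\|S_0G_0\|\|KS_0\|\le\varepsilon A^2+O(c).$$

For small $\varepsilon$ and $c$, the first quantity is at most $1/2$. Then (2) shows that the loop is stable and

$$\|S_\Delta\|_\infty\le\frac{1+\Gamma}2+\frac{\Gamma-1}4+O(c)\le\Gamma.$$

It also shows that the gain from $w$ to $e$ is uniformly bounded. Sensor errors close a further loop around $I-S_\Delta$, with loop gain at most $\varepsilon(1+\Gamma)$. When this is at most $1/2$, they preserve stability and at most double the gain from $w$ to $e$.

For $\Delta=0$ we have $\|E\|\le Mc|s|$, so

$$\|S-S_0\|\le2Mc|s|\min(A^2,2\Gamma A|s|^{-p}).$$

The bounds on $\tau$ and $\Omega$ from Step 2 therefore persist. Undoing the rescaling changes only the constants. Since $\beta<1$ was arbitrary, (B) follows.

**(C)** Take $\rho=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ in (A), and compare with (B). ∎

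### C. Consequences for Disturbances

The settling time $\tau$ refers to the input $\nu$. The same limit governs the response to the disturbances $w$.

**Corollary V.6.** *Let the vehicles be ideal, and let $K_n$ be $(\varepsilon,\Gamma)$-robust controllers with uniformly bounded bandwidth. Let $h_n$ be the nominal impulse response from $w$ to $e$. Suppose that, for some $b\ge0$ and $q>1$,*

$$\|h_n(t)\|\le Cn^b(1+t)^{-q}\qquad\text{for all }n\text{ and }t.$$

*Then $q\le1+(1+b)/\alpha$, with $\alpha$ as in (10). In particular, the entries of $h_n$ cannot decay exponentially, uniformly in $n$. The controllers of Theorem V.5(B) achieve $b=0$ and $q=p-1$.*

*Proof.* Choose $t_0\ge1$, of order $n^{(1+b)/(q-1)}$, with $n\int_{t_0}^\infty\|h_n\|\,dt\le1$. Define the entire function

$$F(s)=-s^2\int_0^{t_0}h_n(t)e^{-st}dt\;D^{-1}.$$

Since $\|D^{-1}\|\le n$, we have $\|F-S\|\le|s|^2$ in the right half-plane. Hence $\|F\|\le\Gamma|1+s|^2$ there. In the left half-plane, $e^{st_0}F/(1-s)^2$ is bounded and analytic, so its norm is at most $\Gamma$. It follows that $\|F\|\le11\Gamma$ on the disc $|s|\le1/t_0$.

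The function $F$ has a double zero at the origin. Schwarz's lemma gives $\|S(x)\|\le12\Gamma t_0^2x^2$ for $0<x\le1/t_0$. Thus $\|S(x_0)\|\le1/4$ at $x_0=1/(7\sqrt\Gamma\,t_0)$. This is the only property of $x_0$ used in (11). So $t_0$ is at least a constant times $n^\alpha$, which bounds $q$. A uniform entrywise exponential bound would allow $b=1$ with every $q$.

For the last claim we may take $c=1$. Let $g$ be the impulse response of $(1-f)/\lambda^2$, which is a polynomial times $e^{-t}$. Then $h_n(t)=-D^{1-1/p}g(D^{1/p}t)$. Both $g(\xi)$ and $\xi^{p-1}g(\xi)$ are bounded on $|\arg\xi|\le\pi/4$, and (1) completes the proof. ∎

Definition V.1 bounds the norm of the whole sensitivity matrix. String stability in [1] requires only that individual transfer functions be bounded. For identical look-ahead sub-controllers, the robust version of this weaker property is already enough.

**Proposition V.7.** *Let the vehicles be identical, let $K_n$ be look-ahead with identical sub-controllers, and let $0<\varepsilon<1$. Suppose that, for every infinite sequence of dynamic sensor and actuator errors of norm at most $\varepsilon$, all the loops are stable and the $\mathcal H_\infty$ norms from $w_j$ to $e_k$ are bounded over all $j,k$. Then every $K_n$ is $(\varepsilon/2,6/\varepsilon)$-robust, and $\Omega$ is the same for all $n\ge2$.*

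*Proof.* The claim about $\Omega$ follows from the Toeplitz structure. Fix a frequency $\omega>0$ with $G_1(i\omega)\ne0$. Every complex number of modulus at most $\varepsilon$ is the value at $i\omega$ of an admissible error.

Let $\hat T,\hat P,\hat R$ be the power series in $\zeta$ that generate the Toeplitz matrices $T,SG,KS$ at $i\omega$. The coefficients of $\hat P$ are bounded, and

$$\hat P=G_1(1-\zeta)(1-\hat T),\qquad\hat R=\hat T/(G_1(1-\zeta)).$$

All three series are therefore analytic in the unit disc. A common sensor error $\delta$ replaces $\hat P$ by $\hat P/(1+\delta\hat T)$, which must be analytic there too. Since $\hat P$ vanishes only where $\hat T=1$, this forces $|\hat T|<1/\varepsilon$.

We claim that $\sup|\hat P|\cdot\sup|\hat R|\le4/\varepsilon^2$. Otherwise, by the maximum principle, there are points with $|\zeta_1|=|\zeta_2|=r\in(0,1)$ and a number $a>0$ such that

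$$a|\hat P(\zeta_2)|>2/\varepsilon,\qquad|\hat R(\zeta_1)|>2a/\varepsilon.$$

Drive the nominal loop with the disturbances $d_k=a\zeta_2^{-k}$ and with $\nu_k=\chi_k\zeta_1^{-k}$, where $\chi_k=\min(1,\max(0,k/L-1))$. Then $e=-T\nu-SGd$ and $u=KS\nu-Td$. For every $F$ analytic in the disc, absolute convergence of $F$ and $F'$ at radius $r$ gives

$$(F(Z)\nu)_k=(F(\zeta_1)\chi_k+O(1/L))\zeta_1^{-k},\qquad(F(Z)d)_k=(F(\zeta_2)+o(1))d_k.$$

The first estimate is uniform in $k$, and the second holds as $k\to\infty$. For large $L$, therefore,

$$|e_k|\ge r^{-k}/\varepsilon\ge|\nu_k|/\varepsilon\quad(k\ge L),\qquad|u_k|\ge|d_k|/\varepsilon\quad(k\ge2L).$$

Choose the sensor errors $\nu_k/e_k$ for $k\ge L$, the actuator errors $d_k/u_k$ for $k\ge2L$, and zero errors otherwise. These errors are admissible. With them, $e$ is the response to the finitely many disturbances $w_k=d_k$, $k<2L$. It grows exponentially in $k$, contrary to the hypothesis.

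By (1) and continuity, $\|T\|\le1/\varepsilon$ and $\|SG\|\|KS\|\le4/\varepsilon^2$ at every frequency. Also $KSG=T$. For $\|\Delta\|\le\varepsilon/2$, formula (2) now gives stability and $\|S_\Delta\|_\infty\le1+5/\varepsilon\le6/\varepsilon$. ∎

## VI. Comparison with State-of-the-Art

### A. Fundamental Limitations

The limitations in [2]–[6] restrict the range or the speed of communication. The lower bounds here do not. Among results that also cover centralized control, [11] shows that certain quadratic optimal control problems become ill-posed for long platoons. The closest to Section V is [12], which shows that uniform convergence rates demand large control signals. Theorem V.5 places no bound on the control signals, and its obstruction comes from uncertainty.

Sensitivity trade-offs for strings without communication are studied in [13]. In [14], heterogeneous decentralized controllers are used to keep the sensitivity bounded. The nominal loop (4) has bounded sensitivity with no spread of time scales. Theorem V.5 shows that this advantage of communication does not survive fixed mass errors as $n\to\infty$.

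### B. Structured and Robust Synthesis

For a fixed $n$, the look-ahead $\mathcal H_\infty$ problem is nested. It can be solved by the matrix inequalities of Scherer [15], whose size grows with $n$. See also [16] for two subsystems. Those methods do not give the limiting optimum, which Theorem IV.1 computes together with a controller that attains it. The centralized design in that theorem is an instance of singular value decoupling [17] and is included for comparison.

It is classical that inverse-based controllers for ill-conditioned plants are sensitive to actuator errors [18]. This is the idea behind Lemma V.3. The new step is to iterate the effect over all the length scales of the platoon, which produces a power law with an asymptotically sharp exponent. Prescribing the closed loop as a function of a coupling matrix is also the approach of serial consensus [19].

### C. Other Considerations

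Our controllers use all the gaps ahead without delay, and we do not claim that their coprime factors are sparse. The leader enters through its displacement, and we claim no uniform gain from its acceleration. The fast controllers of Theorem V.5(B) carry no uniform bound from $\nu$ to $u$. The constants in (10) are not optimized, so that inequality describes asymptotic growth only. Time headways, additional sensors and adaptive controllers lie outside the lower bounds.

## VII. An Example

Consider ideal vehicles under the controller (5). The Toeplitz matrix $D^{-1/3}$ has first column $1,\tfrac13,\tfrac29,\tfrac{14}{81},\dots$. These weights do not depend on $n$, so a vehicle can join at the rear without any redesign. We have $K^\star(0)=(3-2\sqrt2)I$ and $K^\star(\infty)=(3+2\sqrt2)I$. The controller thus reduces to predecessor following at both ends of the frequency axis.

Its closed-loop norm is below $5.914$ for every $n$, whereas that of any leader information controller is at least $\sqrt{n/7}$. The map from $(w,\nu)$ to $(e,u)$ has norm at most $1+\gamma_3<7$. By the small gain theorem, the platoon stays stable, with gains bounded uniformly in $n$, under simultaneous dynamic errors of up to $14\%$ in every sensor and every actuator.

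## VIII. Conclusions

Under LTI feedback of the gaps, a constant-spacing platoon can keep a stability margin that does not depend on its length. With constant weights and look-ahead information, the best such margin is exactly that of a triple integrator. Keeping the sensitivity uniformly bounded under uncertain masses, however, brings back the accordion effect even with perfect communication. At bounded bandwidth the settling time grows as a power of $n$. For small uncertainty, identical look-ahead sub-controllers attain the optimal exponent to leading order.
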